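# Distribution Learning Meets Exact Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured distributions are used largely because they support fast exact inference. In agnostic learning under KL divergence, however, returning a tree on $n$ variables takes $\widetilde\Theta(n^2/\varepsilon^2)$ samples. The optimal rate $\widetilde\Theta(n/\varepsilon)$ is attained by mixtures of exponentially many trees. We ask whether a sample-optimal learner can return a model that still supports exact inference.

We show that the mixture can be avoided, but that circuit-based inference cannot be kept. First, a polynomial-time algorithm that does no counting or sampling of structures uses $\widetilde O(n/\varepsilon)$ samples and returns a single Bayes net of indegree 3. Second, every learner whose output has a probabilistic circuit of size $S$ needs $\widetilde\Omega(n^{3/2}/(\varepsilon\sqrt{\log S}))$ samples. Sample optimality therefore forces nearly linear treewidth, even with hidden variables. Third, $\widetilde O(n^{3/2}/\varepsilon)$ samples suffice to return a Bayes net of logarithmic treewidth. Thus, over a fixed alphabet of size at least 9, competing with the best tree by a polynomial-size circuit has sample complexity $\widetilde\Theta(n^{3/2}/\varepsilon)$.

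## 1 Introduction

A graphical model is usually learned so that it can answer queries, such as the probability of a partial observation. Trees are popular because these queries take linear time. They are often fitted to data that no tree generates, so the relevant guarantee is agnostic: the output should be nearly as close to the data distribution as the best tree is.

The Chow–Liu algorithm [6] gives this guarantee with $\widetilde O(n^2/\varepsilon^2)$ samples, and no learner that returns a tree does better [3]. Bhattacharyya, Gayen, George John, Sen and Vinodchandran [2] instead run exponential weights over all spanning trees, using the matrix-tree theorem for efficiency. Their regret bound gives expected excess error $\varepsilon$ from $\widetilde O(n/\varepsilon)$ samples. The output can be sampled, but it mixes exponentially many trees, and no efficient way to compute its marginals exactly is known.

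*Is the loss of inference a feature of this particular algorithm, or is it the cost of the saving in samples?*

We answer this question for probabilistic circuits, the standard formalism for models with exact marginal inference. They include bounded-treewidth models with or without hidden variables, sum-product networks, and mixtures of these [7, 18].

## 2 Our Results

Let $P$ be an arbitrary distribution on $[k]^n$. Let $\mathrm{OPT}(P)$ be the minimum of $\mathsf{D_{KL}}(P\|Q)$ over tree-structured $Q$. The *excess* of a distribution $Q$ is $\mathsf{D_{KL}}(P\|Q)-\mathrm{OPT}(P)$. The notation $\widetilde O$ hides polylogarithmic factors in $n,k,1/\varepsilon,1/\delta$.

| Permitted output | Samples | Reference |
|---|---|---|
| Tree | $\widetilde\Theta(n^2/\varepsilon^2)$ | [3] |
| Treewidth $O(\log n)$, or polynomial-size circuit | $\widetilde\Theta(n^{3/2}/\varepsilon)$ | Theorems 2.2 and 2.3 |
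| Bayes net of indegree 3 | $\widetilde\Theta(n/\varepsilon)$ | Theorem 2.1 |

*Table 1: Samples needed for excess $\varepsilon$, for fixed $k\ge 9$.*

**Learning with a single Bayes net.** The optimal rate requires neither a mixture nor a counting algorithm.

**Theorem 2.1.** *There is a polynomial-time algorithm that takes $\widetilde O(nk^2/\varepsilon)$ samples from any $P$ and returns a Bayes net of indegree at most 3 on the same $n$ variables. Its excess is at most $\varepsilon$ with probability at least $1-\delta$.*

This matches the bound of [2] for the realizable case, where $\Omega(n/\varepsilon)$ samples are already necessary.

**The cost of exact inference.** Small indegree does not make inference easy. The next theorem shows that no other choice of algorithm repairs this.

**Theorem 2.2.** *There is a constant $c>0$ such that the following holds for $k\ge9$, large $n$, $\varepsilon\in(0,1]$ and $\log S\le cn/\log^4 n$. Suppose that a learner always returns a distribution having a probabilistic circuit of size at most $S$. Suppose also that for every $P$ its excess is at most $\varepsilon$ with probability at least $2/3$. Then its sample size is at least*
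$$\frac{c\,n^{3/2}}{\varepsilon\,\log^2 n\,\sqrt{\log S}}.$$
*The same holds if the guarantee is that the expected excess is at most $\varepsilon$.*

The learner may use unlimited computation and may choose the circuit after seeing the data. In particular, a learner with $\widetilde O(n/\varepsilon)$ samples must sometimes return a distribution whose circuits all have size $2^{\widetilde\Omega(n)}$. Such a distribution has treewidth $\widetilde\Omega(n)$.

**Learning with small treewidth.** For polynomial-size circuits the bound is tight, and hidden variables are not needed to attain it.

**Theorem 2.3.** *There is an algorithm that takes $\widetilde O(n^{3/2}k^2/\varepsilon)$ samples from any $P$ and returns a Bayes net on the same $n$ variables, with chordal skeleton and treewidth $O(\log n)$. Its excess is at most $\varepsilon$ with probability at least $1-\delta$. For fixed $k$, the running time is polynomial and the output has a polynomial-size circuit.*

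## 3 Our Techniques

**Averaging two trees node by node.** Any two tree-structured distributions are Bayes nets on a common DAG of indegree 3 (Lemma 7.1). We average their conditional tables on this DAG. Concavity of the logarithm then gives a separate gain at each node, and this gain pays for the sampling error at that node. We compare the current tree with a maximum-weight spanning tree computed on fresh data. Either the new tree halves the excess, or the average of the two is already good enough.

**Keeping the treewidth small.** The Erdős–Szekeres theorem lets us divide the edges of the second tree into $O(\sqrt n)$ groups, each of which can be added to the first tree with logarithmic treewidth. Matroid exchange turns each group into a spanning tree. One of these trees retains an $\Omega(1/\sqrt n)$ share of the gain.

**The lower bound.** The hard distribution has a strongly correlated path and $n/3$ leaves. Each leaf depends weakly, and almost equally, on two positions of the path. The best tree attaches it to the slightly stronger one. A learner that cannot tell which is stronger must compensate by using both. We show that a circuit of size $S$ gains only $O(\sqrt{n\log S})$ in this way.

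The difficulty is that a circuit may partition the variables differently on different inputs. We follow a balanced decomposition of the circuit and bound the benefit of this adaptivity at every scale.

## 4 Related Works

**Learning trees.** Sample-optimal realizable guarantees for Chow–Liu appear in [3, 8]. The agnostic lower bound for proper learning in [3] uses disjoint triangles with nearly tied edges, and we borrow the use of near ties. Disjoint triangles have treewidth 2, so that instance is not hard for circuits.

The efficient improper learner of [2] has the optimal rate in expectation. Its agnostic high-probability bound is $\widetilde O(n^4/\varepsilon^4)$ for fixed $k$. The conversion of van der Hoeven, Zhivotovskiy and Cesa-Bianchi [12], applied to the experts of [2], gives the optimal rate with high probability. Its output is again an exponentially large mixture, and its weights do not factor over edges. Selvam, Zhang and Van den Broeck [21] give evidence that marginal inference is hard in mixtures of all trees. Ensembles of Chow–Liu trees are studied empirically in [20].

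**Aggregation.** The use of the convexity gain between two predictors to offset sampling error goes back to Audibert [1] and to Lecué and Mendelson [14]; see also [12]. Our addition is the common DAG, which makes this gain available once per node.

**Circuit lower bounds.** Exponential monotone lower bounds are known for spanning trees [13, 16], and there are lower bounds for approximate representation [9, 15]. Balanced decompositions and expanders are standard tools in this area [4]. Those results concern representing a given function. Here the benchmark itself has a linear-size circuit, and the obstruction arises only because the sample is limited. Our decomposition lemma is the depth-reduction step of Valiant, Skyum, Berkowitz and Rackoff [22], measured by scope as in Raz and Yehudayoff [19].

## 5 Open Problems

- Can the indegree in Theorem 2.1 be reduced to 2?
- What is the sample complexity at treewidth exactly 2? Theorem 2.2 applies, but Theorem 2.3 does not.
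- Does Theorem 2.2 hold for binary variables, or for circuits with negative weights?

**Organization of the paper.** Section 6 gives preliminaries. Sections 7 and 8 prove Theorems 2.1 and 2.3. Section 9 proves Theorem 2.2.

## 6 Preliminaries

Logarithms are natural unless a base is shown, and $n,k\ge2$. Running times are in the real RAM model. The treewidth of a Bayes net is that of its moral graph.

### 6.1 Elimination

A distribution *factors over* a graph if it is a product of functions on cliques. To *eliminate* a vertex is to make its neighbors a clique and then delete it. We use the following standard facts.

**Fact 6.1.** *Let a positive distribution factor over a graph $G$.*

1. *The conditional law of $X_i$ given all other variables depends only on the neighbors of $i$. The marginal of the other variables factors over the graph obtained by eliminating $i$.*
2. *Eliminate all vertices in some order, and let the parents of each vertex be its neighbors when it is eliminated. The distribution is a Bayes net on this DAG, whose skeleton is chordal and equals its moral graph. A tree decomposition of width $w$ yields an order with indegree at most $w$.*
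3. *Eliminating a vertex of degree at most 2 produces a minor of $G$, and turns a tree into a tree. If a tree has $t\ge1$ marked vertices, and unmarked vertices of degree at most 2 are eliminated for as long as possible, then at most $2t$ vertices remain.*

The last assertion holds because a tree has fewer vertices of degree at least 3 than leaves.

### 6.2 Probabilistic circuits

**Definition 6.2.** A *probabilistic circuit* is a DAG of gates. Each gate $g$ has a nonempty *scope* $V_g\subseteq[n]$ and computes a distribution on $[k]^{V_g}$, also written $g$.

- An input gate computes a distribution on one variable.
- A product gate multiplies two children with disjoint scopes.
- A sum gate takes a convex combination of children with the same scope.

The output gate has scope $[n]$. The *size* is the number of gates, so it is at least $n$.

A model of treewidth $w\ge1$ on $n'$ variables, some of which may be hidden, has a circuit of size $n'k^{O(w)}$ [7].

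Conditioning on a product set of positive probability does not increase circuit size. One restricts the input gates, deletes gates of mass zero, and renormalizes from the bottom up.

### 6.3 Tables

Our algorithms draw independent batches of $m$ samples. Let $\widetilde P$ be the mixture of the empirical distribution of the first batch and the uniform distribution, with weights proportional to $m$ and $k^2$. For a spanning tree $T$, put
$$Q_T(x)=\prod_i\widetilde P(x_i)\prod_{ij\in T}\frac{\widetilde P(x_i,x_j)}{\widetilde P(x_i)\widetilde P(x_j)}.\tag{1}$$
This is a $T$-structured distribution. After rooting $T$, all its table entries are at least $\tau=1/(m+k^2)$. Ancestral sampling therefore gives
$$Q_T(x_A)\ge\tau^{|A|}\qquad\text{for every }A\subseteq[n].\tag{2}$$

**Lemma 6.3.** *A batch size $m=\widetilde O(nk^2/\varepsilon)$ ensures that, with probability at least $1-\delta/3$, some $Q_T$ has excess at most $\varepsilon/2$.*

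*Proof.* The pair marginals of $\widetilde P$ are add-one estimators on $k^2$ symbols. By [3, Theorem 6.1], the add-one estimator on $K$ symbols has KL error $O(K\log(K/\delta')\log m/m)$ with probability at least $1-\delta'$.

Let $T$ be an optimal tree for $P$, rooted arbitrarily. The excess of $Q_T$ is the sum, over nodes, of the conditional KL error of the node given its parent. By the chain rule, each term is at most the KL error of a pair marginal. A union bound finishes the proof. ∎

From now on the first batch is fixed. We write $\mathbb E$ for expectation under $P$ and $\widehat{\mathbb E}$ for the average over a later batch.

## 7 Learning with a Single Bayes Net

### 7.1 Common DAGs and midpoints

**Lemma 7.1.** *Any two positive tree-structured distributions are Bayes nets on a common DAG of indegree at most 3.*

*Proof.* Suppose that the two trees have $t\ge2$ vertices. Their degrees add up to $4t-4$, so some vertex $i$ has total degree at most 3. Its degree is at least 1 in each tree, and hence at most 2 in each.

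Place $i$ last, and let its parents be its neighbors in the two trees. By Fact 6.1, both conditional laws of $X_i$ given the rest depend only on these parents. Both marginals on the remaining vertices are again tree-structured. Continue by induction. ∎

Let $G$ be a common DAG for $Q_T$ and $Q_{T'}$, with tables $q_i$ and $q_i'$. Their *midpoint* $M$ is the Bayes net on $G$ with tables $(q_i+q_i')/2$. Put
$$h_i=\log(q_i'/q_i),\qquad \psi(u)=\log\cosh(u/2)\ge0.$$
Since $\log\frac{1+e^u}{2}=u/2+\psi(u)$, we have the pointwise identity
$$\log\frac{M}{Q_T}=\frac12\log\frac{Q_{T'}}{Q_T}+\sum_i\psi(h_i).\tag{3}$$

The following definition lets us prove both upper bounds with one algorithm.

**Definition 7.2.** A *$(J,r)$-splitting* of $(T,T')$ is a nonempty list of at most $J$ spanning trees $T_j$. Each comes with a common DAG $G_j$ for $Q_T$ and $Q_{T_j}$, of indegree less than $r$. We require that:

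1. $\sum_j\log(Q_{T_j}/Q_T)=\log(Q_{T'}/Q_T)$.
2. There are at most $8n$ pairs $(j,i)$ for which the two tables at node $i$ of $G_j$ differ.

Lemma 7.1 gives a $(1,4)$-splitting of every pair.

### 7.2 Two probabilistic lemmas

Let $\mathcal H_r$ consist of all functions
$$h(x)=\log\frac{Q_{T'}(x_i\mid x_A)}{Q_T(x_i\mid x_A)},$$
where $T,T'$ are spanning trees, $i\notin A$ and $|A|<r$.

**Lemma 7.3.** *There is $\kappa=O(r^3k^2\log^2(nkm/\delta')/m)$, with $\kappa\ge4\log(1/\tau)/m$, such that a fresh batch satisfies the following with probability at least $1-\delta'$. For all $h\in\mathcal H_r$, all $\lambda\in(0,1]$, and both $f=h$ and $f=\psi(h)$,*
$$|\widehat{\mathbb E}f-\mathbb Ef|\le\lambda\,\mathbb E\psi(h)+\kappa/\lambda.$$

*Proof.* We first cover $\mathcal H_r$. By Fact 6.1, the marginal of $Q_T$ on $A\cup\{i\}$ is a marginal of a tree model with at most $2r$ nodes. That model has at most $2rk^2$ table entries.

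Suppose that two such models have the same rooted tree, and that their entries differ by at most $\gamma=\tau^r/(8rkm)$. Their $\ell_1$ distance is then at most $2rk\gamma$. By (2), their log-marginals on $A$ and on $A\cup\{i\}$ differ by at most $1/(4m)$.

Each $h$ is a signed sum of four such log-marginals. Group the functions by $(i,A)$, by the two small trees, and by the grid cell of side $\gamma$ containing their entries. One representative from each group gives a $1/m$-net $\mathcal N\subseteq\mathcal H_r$ in the supremum norm, with
$$\log|\mathcal N|=O(r^2k^2\log(nkm)).$$

By (2), $|h|\le b:=r\log(1/\tau)$. We also have $\min(u^2,|u|)/10\le\psi(u)\le|u|/2$. Both choices of $f$ therefore satisfy $|f|\le b$ and $\mathbb Ef^2\le10b\,\mathbb E\psi(h)$.

Put $L=\log(4|\mathcal N|/\delta')$. Bernstein's inequality and a union bound give, throughout the net,
$$|\widehat{\mathbb E}f-\mathbb Ef|\le\sqrt{\frac{20bL\,\mathbb E\psi(h)}m}+\frac{2bL}m\le\lambda\,\mathbb E\psi(h)+\frac{7bL}{\lambda m}.$$
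Since $\psi$ is 1-Lipschitz, passing to all of $\mathcal H_r$ adds at most $3/m$. Take $\kappa=10bL/m$. ∎

**Lemma 7.4.** *If $W$ is a sum of independent centered variables, each bounded by $a$ in absolute value, then $\Pr[W\ge-2a]\ge1/16$.*

*Proof.* Let $v=\mathbb EW^2$. If $v\le a^2$, use Chebyshev's inequality.

Otherwise $\mathbb EW^4\le3v^2+a^2v\le4v^2$. Hölder's inequality gives $\mathbb E|W|\ge\sqrt v/2$, so $\mathbb E\max(W,0)\ge\sqrt v/4$. Cauchy–Schwarz now gives $\Pr[W>0]\ge1/16$. ∎

### 7.3 The algorithm

Set $t_{\max}=\lceil\log_2(8n\log(1/\tau)/\varepsilon)\rceil+2$ and $K=\lceil16\log(3t_{\max}/\delta)\rceil$.

**Algorithm 1.** Start with any spanning tree $T$. Repeat the following at most $t_{\max}$ times.

1. Draw $K$ fresh batches. On each, maximize $\widehat{\mathbb E}\log(Q_{T'}/Q_T)$ over $T'$. By (1), this is a maximum-weight spanning tree problem. Keep the batch and the tree $T'$ with the largest value $\widehat\mu$. Note that $\widehat\mu\ge0$.
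2. Compute a $(J,r)$-splitting of $(T,T')$, with log-ratios of tables $h_{j,i}$ and midpoints $M_j$. On the kept batch, compute
$$\widehat\mu_j=\sum_i\widehat{\mathbb E}h_{j,i},\qquad \widehat D_j=\sum_i\widehat{\mathbb E}\psi(h_{j,i}),\qquad \widehat D=\sum_j\widehat D_j.$$
3. If $\widehat\mu\le\widehat D/(2J)+\varepsilon/4$, return the $M_j$ that maximizes $\widehat\mu_j+\widehat D_j$. Otherwise set $T\leftarrow T'$.

If no round returns, output $Q_T$.

**Lemma 7.5.** *Suppose that every pair of spanning trees has a $(J,r)$-splitting. With $\widetilde O(Jr^3nk^2/\varepsilon)$ samples, Algorithm 1 returns a midpoint of excess at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Apply Lemma 7.3 with $\delta'=\delta/(3Kt_{\max})$, and put $\theta=8n\kappa$. Choose $m=\widetilde O(Jr^3nk^2/\varepsilon)$ so that Lemma 6.3 applies and $J\theta\le\varepsilon/160$. The total number of samples is at most $(Kt_{\max}+1)m$.

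Let $T^*$ maximize $\mathbb E\log Q_T$, and define
$$\mathrm{gap}(T)=\mathbb E\log(Q_{T^*}/Q_T)\in[0,\,n\log(1/\tau)].$$

In each round, $T$ is fixed before the batches are drawn. Apply Lemma 7.4 to the centered values of $\log(Q_{T^*}/Q_T)$, with $a=2n\log(1/\tau)$. Each batch has empirical mean at least $\mathrm{gap}(T)-\theta$ with probability at least $1/16$. By the choice of $K$, with probability at least $1-\delta/3$ every round satisfies
$$\widehat\mu\ge\mathrm{gap}(T)-\theta.\tag{4}$$

Assume (4), the conclusion of Lemma 6.3, and the conclusion of Lemma 7.3 for all batches. Together these have probability at least $1-\delta$.

Fix a round, and let $\mu,\mu_j,D,D_j$ be the population versions of the hatted quantities. Definition 7.2 gives $\widehat\mu=\sum_j\widehat\mu_j$ and $\mu=\sum_j\mu_j$. Summing Lemma 7.3 over the at most $8n$ nonzero functions $h_{j,i}$ gives
$$|\widehat\mu-\mu|,\ |\widehat D-D|\ \le\ \lambda D+\theta/\lambda.\tag{5}$$
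The same inequalities hold with a subscript $j$ on $\mu$ and $D$.

*Suppose that the round returns $M_j$.* Taking $\lambda=1/2$ gives $\widehat\mu_j+\widehat D_j\le\mu_j+2D_j+4\theta$. By (3) and the choice of $j$,
$$\mathbb E\log\frac{M_j}{Q_T}=\frac{\mu_j}2+D_j\ge\frac{\widehat\mu_j+\widehat D_j}2-2\theta\ge\frac{\widehat D}{2J}-2\theta.$$
Combining this with (4) and the stopping rule,
$$\mathbb E\log\frac{Q_{T^*}}{M_j}\le\widehat\mu-\frac{\widehat D}{2J}+3\theta\le\frac\varepsilon2.$$
By Lemma 6.3, $M_j$ has excess at most $\varepsilon$.

*Suppose that the round does not return.* Taking $\lambda=1/2$ in (5) gives $D\le2\widehat D+4\theta$. Now take $\lambda=1/(8J)$, and use the failure of the stopping rule and then (4):
$$\mu\ \ge\ \widehat\mu-\frac{\widehat D}{4J}-9J\theta\ \ge\ \frac{\widehat\mu}2+\frac\varepsilon8-9J\theta\ \ge\ \frac{\mathrm{gap}(T)}2+\frac\varepsilon{16}.$$
Hence
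$$0\le\mathrm{gap}(T')=\mathrm{gap}(T)-\mu\le\mathrm{gap}(T)/2-\varepsilon/16.$$
Such a round at least halves the gap, and it can occur only when the gap is at least $\varepsilon/8$. Therefore one of the first $t_{\max}$ rounds returns. ∎

*Proof of Theorem 2.1.* Apply Lemma 7.5 with the $(1,4)$-splitting from Lemma 7.1. The common DAG and its tables are computed in polynomial time by the eliminations in that lemma. ∎

## 8 Learning with Small Treewidth

**Lemma 8.1.** *Let $T$ be a tree on $n$ vertices and let $F$ be a set of at most $n$ further edges. In polynomial time, one can partition $F$ into $O(\sqrt n)$ classes $F_j$ and find a tree decomposition of each $T\cup F_j$ of width $O(\log n)$.*

*Proof.* The tree has a path decomposition with at most $n$ bags, each of size at most $\log_2n+1$. To build it, remove a centroid, concatenate the decompositions of the components, and add the centroid to every bag.

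Call the indices of the bags *positions*. By repeating bags, give each endpoint of each edge of $F$ its own position, whose bag contains that endpoint. Pad the number of positions to a power of two, which is at most $6n$. Every edge of $F$ is now a pair of positions $a<b$.

*The classes.* Assign each pair to the smallest dyadic interval containing it. Then $a$ lies in the left half of that interval and $b$ in the right half. In an interval of length $\ell$, order the assigned pairs by $a$.

Every sequence of $s$ distinct numbers has a monotone subsequence of length at least $\sqrt s$ [10]. Removing it reduces $\sqrt s$ by at least $1/2$. The pairs therefore split into at most $2\sqrt\ell$ subsequences that are monotone in $b$.

For each $\ell$ and $t$, form one class from the $t$-th subsequences of all intervals of length $\ell$. The number of classes is at most $\sum_\ell2\sqrt\ell=O(\sqrt n)$, since $\ell$ ranges over powers of two.

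*The width.* Fix a class. Let $\Pi$ be the path on the positions together with the pairs of this class.

Within one interval of length $\ell$, sweep a pointer along each half, moving one pointer at a time. Sweep the right half backwards if the subsequence is decreasing. By monotonicity the two pointers can visit every pair. This decomposes the two halves and their pairs into bags of size at most 3.

Add the four ends of the two halves to all these bags. This covers the middle edge, and consecutive intervals can now be joined by bags of size 2. So $\Pi$ has a tree decomposition with bags of size at most 7.

Finally, replace each position by its bag of vertices. The positions containing a given vertex are connected in $\Pi$, so the new bags containing that vertex form a subtree. Every edge of $T\cup F_j$ is covered, and the new bags have size at most $7(\log_2n+1)$. ∎

We use the following exchange theorem of Greene and Magnanti [11].

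**Fact 8.2.** *Let $B,B'$ be bases of a matroid, and let $B$ be partitioned into sets $B_j$. Then $B'$ has a partition into sets $B_j'$ such that every $(B\setminus B_j)\cup B_j'$ is a basis.*

The partition can be found in polynomial time by matroid partitioning [5], applied to the contractions by the sets $B\setminus B_j$.

**Lemma 8.3.** *Every pair $(T,T')$ has an $(O(\sqrt n),O(\log n))$-splitting in which each $G_j$ has chordal skeleton and treewidth $O(\log n)$. The trees and DAGs can be found in polynomial time.*

*Proof.* The case $T=T'$ is trivial. Otherwise put $E=T\setminus T'$ and $F=T'\setminus T$. Partition $F$ into nonempty classes $F_j$ by Lemma 8.1.

Take the graphic matroid of $T\cup T'$ and contract $T\cap T'$. The sets $E$ and $F$ are complementary bases of this matroid, and hence also of its dual. Fact 8.2, applied in the dual, partitions $E$ into sets $E_j$ such that $(F\setminus F_j)\cup E_j$ is a dual basis. Taking complements shows that
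$$T_j=(T\setminus E_j)\cup F_j$$
is a spanning tree. The first condition of Definition 7.2 follows from (1).

To construct $G_j$, mark the at most $4|F_j|$ endpoints of the edges in $E_j\cup F_j$. In $T\cup F_j$, first eliminate unmarked vertices of degree at most 2 for as long as possible. No edge of $F_j$ touches an unmarked vertex, so by Fact 6.1 at most $8|F_j|$ vertices remain.

The remaining graph is a minor of $T\cup F_j$, and it inherits a tree decomposition of width $O(\log n)$. Use this decomposition to eliminate the remaining vertices. Both $Q_T$ and $Q_{T_j}$ factor over $T\cup F_j$. Fact 6.1 therefore gives a common DAG with chordal skeleton, whose indegree and treewidth are $O(\log n)$.

The ratio $Q_{T_j}/Q_T$ depends only on marked variables. So the two distributions agree conditionally on any set of variables that includes all marked ones. The table of a vertex is its conditional law given all vertices eliminated later. Hence the two tables agree at every vertex eliminated in the first phase. In total, at most $\sum_j8|F_j|\le8n$ tables differ. ∎

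*Proof of Theorem 2.3.* Combine Lemmas 7.5 and 8.3. Each table has $k^{O(\log n)}$ entries, and each entry is computed by inference in a tree. For fixed $k$, the running time and the circuit size are polynomial. ∎

## 9 Lower Bound for Probabilistic Circuits

We assume that $n=3N$. Otherwise add one or two constant variables to the instance of Section 9.1, which affects only absolute constants.

### 9.1 The hard instance

A *run* of a set of integers is a maximal interval contained in it.

**Lemma 9.1.** *There is a perfect matching $\{a_i,b_i\}_{i\le N}$ of $[2N]$ such that every set $B$ with $t$ runs contains at most $6|B|^2/n+3t\log n$ matched pairs.*

*Proof.* Pair consecutive entries of a uniformly random permutation. A fixed nonempty $B$ contains at least $s$ pairs with probability at most
$$\binom Ns\Big(\frac{|B|}{2N}\Big)^{2s}\le\Big(\frac{e|B|^2}{4Ns}\Big)^s.$$
For $s\ge6|B|^2/n+3t\log n$, this is at most $e^{-s}\le n^{-3t}$. There are at most $n^{2t}$ sets with $t$ runs, and $\sum_{t\ge1}n^{-t}<1$. ∎

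Fix such a matching. Let $\sigma=c_0/\log n\le1/40$, where $c_0$ is a small absolute constant chosen in Lemma 9.3. Let $0<\Delta\le\sigma$.

For $\xi\in\{\pm1\}^N$, define $P_\xi$ as follows. Take independent uniform signs $y_0,\dots,y_{2N}$ and $p_1,\dots,p_{2N}$. The *spine* variables are
$$Y_j=(y_{j-1},y_j,p_j),\qquad j\in[2N].$$
Given the spine, the *leaves* $Z_1,\dots,Z_N$ are independent signs with means
$$\alpha_ip_{a_i}+\beta_ip_{b_i},\qquad\text{where }\alpha_i=\sigma+\xi_i\Delta,\quad\beta_i=\sigma-\xi_i\Delta.$$
Each variable takes at most eight values. We call $Y_{a_i}$ and $Y_{b_i}$ the parents of $Z_i$.

Put $u_i=Z_ip_{a_i}$ and $v_i=Z_ip_{b_i}$. The pairs $(u_i,v_i)$ are independent, with probabilities $(1+\alpha_iu_i+\beta_iv_i)/4$. Define
$$\ell_i^{+}=\log(1+\alpha_iu_i),\qquad\ell_i^{-}=\log(1+\beta_iv_i),\qquad\ell_i^{0}=\log(1+\alpha_iu_i+\beta_iv_i).$$
Each is at most $3\sigma$ in absolute value. Under $P_\xi$,
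$$\mathbb Ee^{-\ell_i^{\pm}}=1,\qquad \mathbb E\ell_i^\pm\ge0,\qquad\mathbb E\ell_i^0\le\alpha_i^2+\beta_i^2\le4\sigma^2,\qquad\mathbb E\big(\ell_i^{\xi_i}-\ell_i^{-\xi_i}\big)\ge2\sigma\Delta.\tag{6}$$
For the last inequality, let $u$ be a sign with mean $z\ge0$. The derivative of $\mathbb E\log(1+zu)$ in $z$ is $\operatorname{artanh}z\ge z$. Integrate from $\sigma-\Delta$ to $\sigma+\Delta$.

For a set $V$ of variables, let $\mathrm{runs}(V)$ be the number of runs of its spine indices. If $V$ has $s$ spine variables and $s'$ leaves, then on the support of $P_\xi$,
$$\log P_\xi(x_V)=-(2s+s'+\mathrm{runs}(V))\log2+\sum_{i:Z_i\in V}\ell_{i,V}.\tag{7}$$
Here $\ell_{i,V}$ is $\ell_i^0$, $\ell_i^+$, $\ell_i^-$ or $0$, according as $V$ contains both parents of $Z_i$, only $Y_{a_i}$, only $Y_{b_i}$, or neither.

The spine is a Markov chain. Attaching each leaf to its stronger parent gives a tree-structured distribution $R_\xi$. On the same support,
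$$\log R_\xi(x)=-(5N+1)\log2+\sum_i\ell_i^{\xi_i}.\tag{8}$$

### 9.2 Decomposing a circuit

Consider a directed path from a gate $g$ down to a gate $h$. Its *weight* is the product of the mixture coefficients on its edges and of the off-path children of the product gates that it leaves. Let $[g:h]$ be the sum of the weights of all such paths. This is a nonnegative function with scope $V_g\setminus V_h$.

A *piece* is either a gate, or a function $[g:h]$ with $h$ reachable from $g$. A circuit of size $S$ has at most $S(S+1)$ pieces.

**Lemma 9.2.** *Every piece has total mass at most 1. A piece with $s\ge2$ variables is a sum of at most $S$ products of three pieces, whose scopes partition its scope. If the piece is a gate, every factor has at most $s/2$ variables. Otherwise, every factor either has at most $s/2$ variables or is a gate.*

*Proof.* At most one child of a product gate can reach $h$, since the children have disjoint scopes. Induction on $g$ therefore gives $[g:h]\,h\le g$ pointwise. Summing over $x$ proves the mass bound.

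For a gate $g$, expand the sums, and at each product follow the child with more than $s/2$ variables for as long as there is one. This gives
$$g=\sum_t[g:t]\,t_1t_2,$$
where $t$ ranges over product gates with more than $s/2$ variables whose children $t_1,t_2$ have at most $s/2$ each. The factor $[g:t]$ has fewer than $s/2$ variables.

Now consider $[g:h]$. Every path from $g$ to $h$ has exactly one product gate $t$, with on-path child $t_1$ and other child $t_2$, such that
$$|V_t\setminus V_h|>s/2\ge|V_{t_1}\setminus V_h|.$$
Grouping the paths by $t$ gives $[g:h]=\sum_t[g:t]\,t_2\,[t_1:h]$. The first and last factors have at most $s/2$ variables. ∎

### 9.3 A good circuit reveals the stronger parents

Let $d_H$ denote Hamming distance.

**Lemma 9.3.** *There is an absolute constant $C\ge1$ with the following property. Let $Q$ have a circuit of size at most $S\le e^n$, and put $\Gamma=C\sqrt{n\log S}$. Then there is a map $\zeta:[k]^n\to\{\pm1\}^N$, not depending on $\xi$, such that for every $\xi$,*
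$$\mathbb E_{x\sim P_\xi}\log\frac{R_\xi(x)}{Q(x)}\ \ge\ 2\sigma\Delta\ \mathbb E_{x\sim P_\xi}d_H(\zeta(x),\xi)-\Gamma.$$

*Proof.* Put $\Lambda=\log(2n(S+1)^3)=O(\log S)$ and $s_0=\sqrt{n\Lambda}\,\log n$. If $Q(x)=0$, define $\zeta(x)$ arbitrarily, since the pointwise bound (11) below is then trivial. Now fix $x$ with $Q(x)>0$.

*Step 1: a hierarchy of pieces.* Build a rooted tree $\mathcal T=\mathcal T(x)$ of pieces, starting from the output gate. If a node has more than $s_0$ variables, apply Lemma 9.2. Select the product that is largest at $x$, breaking ties by a fixed rule, and make its factors the children. The other nodes are *terminal*.

Write $f_\nu$ and $V_\nu$ for the piece and scope at node $\nu$. The *label* of $\nu$ is its piece together with the selected product, if there is one. There are at most $(S+1)^3$ possible labels.

Scope sizes halve at least once in every two levels, so there are $H=O(\log n)$ levels. The scopes on one level are disjoint. Hence
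$$|\mathcal T|\le1+3Hn/s_0,\qquad\text{so}\qquad|\mathcal T|\Lambda=O(\sqrt{n\Lambda}).$$
The terminal scopes partition the variables, and
$$Q(x)\le S^{|\mathcal T|}\prod_{\nu\text{ terminal}}f_\nu(x).\tag{9}$$

Let $\omega$ be the sum of $\mathrm{runs}(V_\nu)$ over terminal nodes. On any one level, the sum of $\mathrm{runs}(V_\nu)$ is at most $\omega$.

*Step 2: the guesses.* Let $I(\nu)$ be the set of $i$ such that $V_\nu$ contains $Z_i$ and both its parents. Say that $i$ *ends* at the lowest node $\nu$ with $i\in I(\nu)$.

Set $\zeta_i=-1$ if this node is nonterminal and sends $Z_i$ and $Y_{b_i}$ to the same child. Otherwise set $\zeta_i=+1$. The *guessed parent* is $Y_{a_i}$ if $\zeta_i=+1$, and $Y_{b_i}$ otherwise. None of this depends on $\xi$.

Strictly below the node where $i$ ends, the only parent that can share a scope with $Z_i$ is its guessed parent.

*Step 3: accounting.* For a nonterminal node $\nu$, define
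$$A_\nu=\sum_{i\text{ ends at }\nu}\big(\ell_i^{\zeta_i}-\ell_i^{\xi_i}\big),\qquad B_\nu=-\sum_{i\text{ separated at }\nu}\ell_i^{\zeta_i}.$$
Here $i$ is *separated* at $\nu$ if $Z_i$ and its guessed parent lie in $V_\nu$ but go to different children. For a terminal node $\nu$, define
$$A_\nu=\sum_{i\in I(\nu)}\big(\ell_i^0-\ell_i^{\xi_i}\big),\qquad B_\nu=\log\frac{f_\nu(x)}{P_\xi(x_{V_\nu})}.$$

Sum (7) over the terminal scopes. Leaf $i$ contributes $\ell_i^0$ if it ends at a terminal node, $0$ if it is separated at some node, and $\ell_i^{\zeta_i}$ otherwise. Subtracting (8) and using (9) gives, on the support of $P_\xi$,
$$\log\frac{Q(x)}{R_\xi(x)}\le|\mathcal T|\log S-(\omega-1)\log2+\sum_{\nu\in\mathcal T}(A_\nu+B_\nu).\tag{10}$$

*Step 4: a union bound over labels.* The index sets and guesses in $A_\nu$ and $B_\nu$ are determined by the label of $\nu$. This is clear for indices that end at $\nu$. Any other index separated at $\nu$ has exactly one parent in $V_\nu$, and by Step 2 such a parent is always the guessed one. So, for fixed $\xi$, each possible label defines two fixed functions of $x$.

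Draw $x\sim P_\xi$. For every label, $\mathbb Ee^{B_\nu}\le1$. For nonterminal labels this follows from (6) and independence, and for terminal labels from the mass bound in Lemma 9.2. Thus $B_\nu\le\Lambda$ except with probability $e^{-\Lambda}$.

The function $A_\nu$ is a sum of at most $|I(\nu)|$ independent terms in $[-6\sigma,6\sigma]$. Let $e_\nu$ be the number of $i$ ending at $\nu$ with $\zeta_i\ne\xi_i$. By (6), the bound $\Delta\le\sigma$ and Hoeffding's inequality, except with probability $e^{-\Lambda}$,
$$A_\nu\le-2\sigma\Delta e_\nu+6\sigma^2|I(\nu)|\,\mathbf 1[\nu\text{ terminal}]+9\sigma\sqrt{|I(\nu)|\Lambda}.$$

With probability at least $1-1/n$, both bounds hold for all labels. In particular, they hold for the labels that occur in $\mathcal T(x)$.

*Step 5: summing.* Lemma 9.1 gives $|I(\nu)|\le6|V_\nu|^2/n+3\,\mathrm{runs}(V_\nu)\log n$. By the AM–GM inequality,
$$9\sigma\sqrt{|I(\nu)|\Lambda}\le23\sigma|V_\nu|\sqrt{\Lambda/n}+\Lambda+61\sigma^2\,\mathrm{runs}(V_\nu)\log n.$$
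The sum of these terms over $\mathcal T$ is at most
$$23\sigma H\sqrt{n\Lambda}+|\mathcal T|\Lambda+61\sigma^2H\omega\log n.$$
Also, $\sum_{\nu\text{ terminal}}|I(\nu)|\le6s_0+3\omega\log n$ and $\sum_\nu e_\nu=d_H(\zeta,\xi)$.

Substitute these bounds into (10). The coefficient of $\omega$ is
$$-\log2+(61H+18)\sigma^2\log n,$$
which is negative for a small enough absolute constant $c_0$. Apart from the Hamming term, everything else is $O(\sqrt{n\Lambda})$. So with probability at least $1-1/n$,
$$\log\frac{Q(x)}{R_\xi(x)}+2\sigma\Delta\,d_H(\zeta(x),\xi)\le O(\sqrt{n\log S}).\tag{11}$$
By (8), the left side never exceeds $3n$ on the support of $P_\xi$. Taking expectations proves the lemma. ∎

### 9.4 Proof of Theorem 2.2

Set
$$\Delta=\frac{15\,\Gamma}{\sigma N},\qquad\rho=\frac\varepsilon\Gamma<1.$$
For small $c$, the assumption $\log S\le cn/\log^4n$ ensures $\Delta\le\sigma$.

Let $\star$ be a ninth symbol, and let $\delta_\star$ be the point mass on the string $(\star,\dots,\star)$. The input distribution is
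$$P'_\xi=(1-\rho)\delta_\star+\rho P_\xi.$$
The distribution $(1-\rho)\delta_\star+\rho R_\xi$ is tree-structured: its root equals $\star$ with probability $1-\rho$, and every child of a $\star$ is $\star$.

Let $Q'$ be the learner's output. Let $q$ be the probability under $Q'$ that no coordinate equals $\star$, and let $Q$ be $Q'$ conditioned on this event. If $q=0$, the excess is infinite and we may take any $\zeta$ below. Otherwise $Q$ has a circuit of size at most $S$, and we take $\zeta$ from Lemma 9.3.

Since $Q'(\star,\dots,\star)\le1-q$, the excess of $Q'$ is at least
$$(1-\rho)\log\frac{1-\rho}{1-q}+\rho\log\frac\rho q+\rho\,\mathbb E_{P_\xi}\log\frac{R_\xi}Q.$$
The first two terms form a KL divergence, so their sum is nonnegative. Put $\bar d=\mathbb E_{x\sim P_\xi}d_H(\zeta(x),\xi)/N\in[0,1]$. Lemma 9.3 gives
$$\text{excess of }Q'\ \ge\ \rho\,(2\sigma\Delta N\bar d-\Gamma)=\varepsilon\,(30\bar d-1).\tag{12}$$

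We finish by Assouad's method. Draw $\xi$ uniformly, and suppose that the learner uses $m$ samples. The guess $\zeta(x)$ depends only on these samples, the learner's randomness, and one further sample $x\sim P_\xi$.

If $\xi$ and $\xi'$ differ in one coordinate, the formula for the law of $(u_i,v_i)$ gives
$$\mathsf{D_{KL}}(P_\xi\|P_{\xi'})\le\chi^2(P_\xi\|P_{\xi'})\le11\Delta^2.$$
The KL divergence between the two laws of all $m+1$ samples is therefore at most $11(m\rho+1)\Delta^2$.

Suppose that $m\le1/(1100\rho\Delta^2)$. Since $\Delta\le1/40$, this divergence is at most $1/50$. By Pinsker's inequality, the probability of any event differs by at most $1/10$ under the two laws. Each guess is then wrong with probability at least $0.45$, so $\mathbb E\bar d\ge0.45$. It follows that
$$\Pr[\bar d\ge0.1]\ge\frac{0.45-0.1}{0.9}>\frac13.$$

By (12), for some $\xi$ the excess is at least $2\varepsilon$ with probability greater than $1/3$. Also, for some $\xi$ the expected excess is greater than $\varepsilon$. Either guarantee therefore requires
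$$m>\frac1{1100\rho\Delta^2}=\Omega\Big(\frac{\sigma^2N^2}{\varepsilon\Gamma}\Big)=\Omega\Big(\frac{n^{3/2}}{\varepsilon\log^2n\sqrt{\log S}}\Big).\qquad∎$$

## 10 Discussion

**Conclusion.** A tree can be sampled, evaluated and marginalized efficiently. An agnostic learner can keep the first two properties at the optimal sample size, using a single Bayes net of indegree 3. Keeping the third, in the form of a polynomial-size probabilistic circuit, multiplies the sample size by $\widetilde\Theta(\sqrt n)$. The lower bound is unconditional, but it concerns circuits with nonnegative weights. It does not exclude efficient approximate inference by other methods.
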